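\documentclass{article}
\usepackage{a4wide}
\usepackage{algorithm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\title{The best attainable accuracy of likelihood-free inference\\ with discrete or continuous data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of likelihood-free inference depends on where a limited number of simulations is spent.
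Forrow and Baker found the allocation that minimizes the asymptotic mean squared error of a posterior expectation for a particular estimator, finitely many parameter values and data that can be matched exactly. Their allocation depends on the unknown likelihood.
We solve the problem over all estimators and all adaptive allocations, on a general parameter space, both for exact matching and for $d$-dimensional data whose density is $\beta$-H\"older near the observation.
We determine the local asymptotic minimax error, including its constant, and show that one two-round algorithm attains it without knowing the likelihood.
For exact matching, the allocation of Forrow and Baker is recovered.
For continuous data, the square root of the likelihood in their rule is replaced by a different power, which is $\beta/(2\beta+d)$ when all parameters share one smoothness bound.
Keeping the square root can cost a factor exponential in the number of parameters, whichever estimator is used.
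\end{abstract}

\section{Introduction}

When a model can be simulated but its likelihood cannot be evaluated, everything we learn about the posterior is paid for in simulations.
It is then natural to ask how accurately a posterior expectation $\bar f$ can be computed from $N$ simulations, and at which parameters they should be run.

Forrow and Baker~\cite{FB} studied this question for finitely many parameters $\theta_i$, with prior probabilities $\pi_i$ and probabilities $p_i$ of reproducing the observed data.
They run $n_i$ simulations at $\theta_i$ and substitute the observed success frequencies into Bayes' formula.
With $Z=\sum_i\pi_ip_i$, their main result (Eqs.~18 and~19 of~\cite{FB}) is that the asymptotic mean squared error (MSE) and its minimizer are
\begin{equation}
\frac1{Z^2}\sum_i\frac{\pi_i^2p_i(1-p_i)}{n_i}\big(f(\theta_i)-\bar f\big)^2
\qquad\text{and}\qquad
n_i\propto\pi_i\sqrt{p_i(1-p_i)}\,|f(\theta_i)-\bar f|.
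\label{e:FB}
\end{equation}
They test an adaptive version numerically and extend the rule to stratified continuous parameters by an informal argument.
Continuous data are handled by counting every output within a fixed tolerance as a match, which leaves the bias due to the tolerance out of the score.
They name both continuous parameters and continuous data as subjects for further analysis.

This paper gives one theorem covering all of these cases, in which the optimization runs over every algorithm.
Continuous data turn out to change the answer.
Bias can be traded against variance separately at each parameter, and once that is done the familiar square root of the likelihood is in general no longer optimal.

Sections~\ref{s:setting} and~\ref{s:score} set up the problem and Section~\ref{s:earlier} reviews earlier work.
Section~\ref{s:main} states the optimal error and allocation, and then the price of any other allocation.
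Section~\ref{s:algorithm} describes an algorithm that attains the optimum.
All proofs are in the supplement.

\subsection{Simulators and algorithms}
\label{s:setting}

The parameter space $\Theta$ is a standard Borel space with a known prior $\pi$.
The target $f:\Theta\to\R$ satisfies $\int|f|\dd\pi<\infty$.
A \textit{simulator} is a Markov kernel $P(\mathrm dx|\theta)$ into a data space $\mathcal X$.
The observation $x^*$ lies in a known measurable set $B\subsetneq\mathcal X$, of one of two kinds.

\paragraph{Continuous data ($d\ge1$).}
Here $B$ is an open ball in $\R^d$ centered at $x^*=0$.
On $B$ the simulator has a jointly measurable density $p(x|\theta)$, and the likelihood is $L(\theta)=p(0|\theta)$.
We use units in which $B$ has volume one, and assume $L<1$.
Any bounded likelihood takes this form if $B$ is shrunk before the units are fixed.

Fix $\beta>0$ and write $\beta=k+\alpha$ with $k$ an integer and $0<\alpha\le1$.
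For a $k$ times continuously differentiable function $h$ on $U\subset\R^d$, let
\[
[h]_U=\sup_{x\ne y\in U}\frac{\|\nabla^kh(x)-\nabla^kh(y)\|}{|x-y|^\alpha},
\]
where $\|\cdot\|$ is the operator norm. We drop the subscript when $U=\R^d$.
Our smoothness assumption is that, for every $\theta$,
\begin{equation}
[p(\cdot|\theta)]_B\le M(\theta):=m(\theta)L(\theta)^\gamma .
\label{e:smooth}
\end{equation}
The bounded measurable function $m\ge0$ and the exponent $\gamma\in[0,1]$ are known, and $0^0=1$.
Taking $\gamma=0$ bounds roughness in absolute terms, while $\gamma=1$ bounds it relative to the height of the density.
No smoothness in $\theta$ is assumed.

\paragraph{Exact matching ($d=0$).}
Here $B=\{x^*\}$ and $L(\theta)=P(\{x^*\}|\theta)$, with no further restriction.
To use common formulas, we identify $B$ with the single point $\R^0$, on which integration is evaluation and every seminorm is zero. We set $\beta=1$, $m=1$ and $\gamma=0$.

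\medskip
In either case, $\cP$ is the set of all such simulators with $Z=\int L\dd\pi>0$, and we want to estimate $\bar f=Z^{-1}\int fL\dd\pi$.
We add a subscript $P$ when the simulator needs to be named.

An \textit{algorithm} is a procedure defined for each budget $N$.
It chooses each $\theta_i$ measurably from the earlier results and its own random numbers, receives a fresh draw $x_i\sim P(\cdot|\theta_i)$, and after $N$ draws returns an estimate $\hat f_N$.
This includes approximate Bayesian computation (ABC), its sequential variants, and methods that fit a surrogate likelihood or posterior.

\begin{table}[t]
\begin{center}
\begin{tabularx}{\linewidth}{l X}
Symbol & Meaning\\
\hline
$L$, $Z$, $\bar f$ & Likelihood, evidence and posterior expectation of $f$\\
$M(\theta)$ & Bound on the roughness of $p(\cdot|\theta)$ near the observation\\
$r$ & $\beta/(2\beta+d)$, which equals $1/2$ for exact matching\\
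$v(\ell)$ & $\ell$ for continuous data, $\ell(1-\ell)$ for exact matching\\
$q$ & Probability density of simulation parameters \textit{with respect to the prior}\\
$\kappa$ & Constant in Eq.~\ref{e:kappa}, which equals $1$ for exact matching
\end{tabularx}
\end{center}
\caption{Principal symbols.}
\end{table}

\subsection{Scoring an algorithm near a simulator}
\label{s:score}

We use the score advocated in~\cite{FB},
\[
\cS_N(P)=\E_P\big[(\hat f_N-\bar f_P)^2\big].
\]
Algorithms cannot be ranked at a single simulator $P_0$, because one that always returns the number $\bar f_{P_0}$ would win.
As is usual in asymptotic statistics, we take the worst case over a small neighborhood.
Our lower bounds hold on the first of the following sets, and our upper bounds on the second, which contains it:
\begin{align*}
\mathcal U_\delta&=\Big\{P\in\cP:\ \sup_\theta\big(|L_P(\theta)-L_{P_0}(\theta)|+\|P(\cdot|\theta)-P_0(\cdot|\theta)\|_{TV}\big)\le\delta\Big\},\\
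\mathcal W_\delta&=\Big\{P\in\cP:\ \int|L_P-L_{P_0}|\dd\pi\le\delta\Big\}.
\end{align*}

The answer involves one number that depends only on $\beta$ and $d$.
Let $W$ be Gaussian white noise on $\R^d$, so that the variables $W(K)$ are centered and jointly normal with covariances $\langle K,K'\rangle=\int KK'$.
Suppose we observe $Y(K)=\langle K,h\rangle+W(K)$ for every continuous, compactly supported kernel $K$, where the drift $h$ belongs to $\cH=\{h:[h]\le1\}$.
The minimax risk for estimating $h(0)$ is
\begin{equation}
\kappa=\inf_T\sup_{h\in\cH}\cR(T,h),\qquad \cR(T,h)=\E_h\big[(T(Y)-h(0))^2\big],
\label{e:kappa}
\end{equation}
with the infimum over all estimators.
It is finite and positive.
For $d=0$ this is the estimation of a normal mean, and $\kappa=1$.

\subsection{Earlier results on allocation and accuracy}
\label{s:earlier}

Equation~\ref{e:FB} is a form of Neyman allocation~\cite{Neyman}.
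For quantities estimable at rate $N^{-1/2}$, it is well understood that such allocations can be learned adaptively~\cite{CM,EJ,HHK}, and second-order rates have recently been studied~\cite{LS}.
Armstrong~\cite{Armstrong} proved efficiency bounds that hold over all adaptive designs in regular treatment assignment and sampling problems.
Our case $d=0$ is close in spirit to this literature.
We take two ideas from Armstrong: choosing alternatives about which all available experiments are equally informative, and adding artificial observations when a design gathers too little information.

Within ABC, Fearnhead and Prangle~\cite{FP} obtained the proposal $\pi\sqrt L$ by maximizing the effective sample size, and related questions about proposals are treated in~\cite{AWF,LF}.
For continuous data, Barber et al.~\cite{BVW} showed that rejection sampling with the best single tolerance has MSE of order $N^{-4/(d+4)}$.
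Blum~\cite{Blum} and Biau et al.~\cite{BCG} analyzed estimators of the posterior density.
These three analyses concern particular estimators with parameters drawn from the prior.
The minimax theory of Nguyen~\cite{Nguyen} addresses a different limit, in which the amount of observed data grows.

For independent samples from one density, the link between pointwise estimation and the white noise problem is due to Low~\cite{Low}, Donoho and Liu~\cite{DLiu}, and Donoho and Low~\cite{DLow}. We use their rescaling idea.
Kernel density estimators under stratified sampling were studied by Breunig~\cite{Breunig}.
Our main contribution is to show that an arbitrary family of densities, sampled adaptively, reduces exactly to a single white noise problem when each density is viewed on its own scale.
To our knowledge, neither the resulting minimax constant nor the resulting allocation was previously known for continuous data.

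\section{Optimally choosing simulation parameters}
\label{s:main}

Let $r=\beta/(2\beta+d)$, and let $v(\ell)=\ell$ if $d\ge1$ and $v(\ell)=\ell(1-\ell)$ if $d=0$.
For a simulator $P_0\in\cP$, with its associated $L$, $M$, $Z$ and $\bar f$, define
\begin{equation}
a(\theta)=\frac1Z\,|f(\theta)-\bar f|\;M(\theta)^{1-2r}\,v(L(\theta))^{r},
\qquad A=\int a\dd\pi .
\label{e:a}
\end{equation}
We say that an algorithm has \textit{limiting density $q$ at $L$} if, under each fixed simulator in $\cP$ with likelihood $L$,
\[
\frac1N\sum_{i=1}^N\phi(\theta_i)\longrightarrow\int\phi\,q\dd\pi\quad\text{in probability}
\]
for every bounded measurable $\phi$.
Independent sampling from $q\pi$ has this property, as do proportionally stratified sampling and, on a finite space, deterministic counts with converging proportions.

\begin{theorem}
\label{t:main}
\textup{(a)} For every algorithm, every $P_0\in\cP$ and every $\delta>0$,
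\begin{equation}
\liminf_{N\to\infty}\ \sup_{P\in\mathcal U_\delta}N^{2r}\cS_N(P)\ \ge\ \kappa A^2 .
\label{e:lower}
\end{equation}
\textup{(b)} There is a single two-round algorithm, depending only on $\pi,f,d,\beta,m$ and $\gamma$, such that for every $P_0\in\cP$,
\begin{equation}
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{P\in\mathcal W_\delta}N^{2r}\cS_N(P)\ \le\ \kappa A^2 .
\label{e:upper}
\end{equation}
When $A>0$, its limiting density at $L$ is $q^*=a/A$.
\end{theorem}

For exact matching, the optimal MSE is therefore asymptotic to
\[
\frac1{NZ^2}\left(\int|f-\bar f|\sqrt{L(1-L)}\dd\pi\right)^2 .
\]
On a finite space this is the minimum in Eq.~\ref{e:FB}, now shown to be attainable without knowing the likelihood and to be optimal among all algorithms.
On a continuous space it is the value suggested by the informal argument in Section~S5.2 of~\cite{FB}, and it holds for every measurable likelihood.

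For continuous data, the optimal distribution of simulations is
\begin{equation}
q^*(\theta)\,\pi(\mathrm d\theta)\ \propto\ |f(\theta)-\bar f|\;M(\theta)^{\frac d{2\beta+d}}\,L(\theta)^{\frac\beta{2\beta+d}}\,\pi(\mathrm d\theta).
\label{e:qstar}
\end{equation}
The prior and the target enter as they do in Eq.~\ref{e:FB}.
The likelihood has a smaller exponent, and a new factor directs effort to parameters at which the density may be rough.

The following scaling explains these exponents.
Equation~\ref{e:smooth} allows $p(\cdot|\theta)$ to contain a bump of width $\epsilon$ and height of order $M\epsilon^\beta$.
One simulation at $\theta$ carries information of order $M^2\epsilon^{2\beta+d}/L$ about that bump.
If the width is
\begin{equation}
\epsilon(\theta)=\left(\frac{L(\theta)}{N M(\theta)^2}\right)^{1/(2\beta+d)},
\label{e:tolerance}
\end{equation}
then all parameters are equally informative, so adaptivity cannot help to detect the bumps.
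Giving each bump the sign of $f-\bar f$ moves the posterior expectation by a multiple of $AN^{-r}$.
The same widths serve as tolerances in the optimal algorithm.

\subsection{Other allocations give larger errors}

Our second result generalizes the error formula in Eq.~\ref{e:FB}.
For a probability density $q$ with respect to $\pi$, let
\begin{equation}
V(q)=\left(\int a^{\frac1{1-r}}\,q^{-\frac r{1-r}}\dd\pi\right)^{2(1-r)},
\label{e:V}
\end{equation}
where the integrand is zero if $a=0$ and infinite if $a>0=q$.

\begin{theorem}
\label{t:design}
\textup{(a)} If an algorithm has limiting density $q$ at the likelihood of $P_0$, then Eq.~\ref{e:lower} holds with $V(q)$ in place of $A^2$.

\textup{(b)} If $q/(1+|f|)$ is bounded away from zero, there is a two-round algorithm with limiting density $q$ for which Eq.~\ref{e:upper} holds, for every $P_0\in\cP$, with $V(q)$ in place of $A^2$.

\textup{(c)} If $A>0$, then $V(q)\ge A^2$, with equality if and only if $q=q^*$ almost everywhere.
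\end{theorem}

Thus $q^*$ is the only limiting density that an optimal algorithm can have.
For exact matching on a finite space, putting $q(\theta_i)=n_i/(N\pi_i)$ turns $V(q)/N$ into the first expression in Eq.~\ref{e:FB}.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\linewidth}{X X X}
Setting & Optimal $q^*$, up to a constant & Tolerance, up to a constant\\
\hline
Exact matching & $|f-\bar f|\sqrt{L(1-L)}$ & none\\
$d\ge1$, $M$ constant & $|f-\bar f|\,L^{\beta/(2\beta+d)}$ & $(L/N)^{1/(2\beta+d)}$\\
$d\ge1$, $M\propto\sqrt L$ & $|f-\bar f|\sqrt L$ & $N^{-1/(2\beta+d)}$\\
$d\ge1$, $M\propto L$ & $|f-\bar f|\,L^{(\beta+d)/(2\beta+d)}$ & $(NL)^{-1/(2\beta+d)}$
\end{tabularx}
\end{center}
\caption{Special cases of Theorem~\ref{t:main}. Densities are relative to the prior.}
\label{tab:cases}
\end{table}

Applying Eq.~\ref{e:FB} to continuous data with a small common tolerance gives the square-root rule $q_{1/2}\propto|f-\bar f|\sqrt L$.
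When $m$ is a positive constant, Theorem~\ref{t:design} shows that this rule is optimal only if $\gamma=1/2$ or $L$ is constant almost everywhere on $\{a>0\}$ (Table~\ref{tab:cases}).
As $d$ grows, the optimal exponent of the likelihood tends to $\gamma$.
Apart from the factor $|f-\bar f|$, an absolute smoothness bound therefore moves the simulations toward the prior, and a relative bound moves them toward the posterior.

The difference can be large.
Take a uniform prior on $[-R,R]^D$, the likelihood $L=\frac12e^{-|\theta|^2/2}$ and constant $M>0$, and let $f$ be the first coordinate of $\theta$.
Then (Supplement Section~\ref{app:examples})
\begin{equation}
\lim_{R\to\infty}\frac{V(q_{1/2})}{A^2}=\big(2r^r(1-r)^{1-r}\big)^{D+1}.
\label{e:example}
\end{equation}
The base exceeds one whenever $d\ge1$.
For $\beta=2$ and $d=D=6$ the ratio is about $3.85$.
Since the MSE then decays as $N^{-2/5}$, any algorithm following the square-root rule asymptotically needs at least $29$ times as many simulations to reach the optimal worst-case error.

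\section{Attaining the optimal accuracy}
\label{s:algorithm}

Algorithm~\ref{alg} spends a vanishing share of its budget on learning the allocation and the tolerances.
It then rescales each remaining output by its own tolerance and pools the results into an approximate white noise observation.
It has three ingredients.

The first is a reference distribution that keeps the weights bounded when $f$ is unbounded. Put
\[
u=\frac{\int(1+|f|)\dd\pi}{1+|f|},\qquad \mathrm d\nu=\frac{\mathrm d\pi}{u}.
\]
Then $\nu$ is a probability measure, $u$ and $uf$ are bounded, $Z=\int uL\dd\nu$ and $Z\bar f=\int ufL\dd\nu$.

The second is a nested sequence of finite partitions $\Pi_j$ of $\Theta$ that together generate its $\sigma$-field.
We choose them so that $u$, $uf$ and $m$ each vary by at most $1/j$ on every stratum $\Omega\in\Pi_j$.
Strata with $\nu(\Omega)=0$ are ignored.

The third is a good estimator for the white noise problem.
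Let $e_1=1,e_2,\dots,e_b$ be the monomials of degree at most $k$.
Fix continuous, compactly supported kernels $K^{(1)},\dots,K^{(b)}$ with $\langle K^{(i)},e_{i'}\rangle=\one(i=i')$, and put $K_0=K^{(1)}$.
We call an estimator \textit{simple} if it has the form
\begin{equation}
T(Y)=Y(K_0)+\varphi\big(Y(K_1),\dots,Y(K_l)\big),
\label{e:simple}
\end{equation}
where $\varphi$ is bounded and continuous and the kernels $K_1,\dots,K_l$ are orthogonal to every $e_i$.
By Lemma~\ref{l:gauss}, for each $j$ there is a simple $T_j$ with $\sup_{h\in\cH}\cR(T_j,h)\le\kappa+1/j$.
For $d=0$ we take $T_j=Y(K_0)$, with $K_0=1$.
An expression $K(x/\epsilon)$ is read as zero when $x\notin B$.

\begin{algorithm}[t]
\caption{Two-round inference at level $j$}
\label{alg}
\begin{enumerate}
\item Put $n=\lceil N^{2/3}\rceil$, $N'=N-n$ and $\epsilon_0=n^{-1/(2\beta+d)}$. Simulate at $n$ independent draws from $\nu$, and estimate integrals $\int\phi L\dd\nu$ by
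\[
\hL(\phi)=\frac1n\sum_{i=1}^n\phi(\theta_i)\,\epsilon_0^{-d}K_0(x_i/\epsilon_0).
\]
\item Put $\tilde Z=\max\{\hL(u),1/j\}$. Let $\tilde f$ be $\hL(uf)/\tilde Z$ clipped to $[-j,j]$, and put $g=(f-\tilde f)u$. For $\Omega\in\Pi_j$, let $\ell_\Omega$ be $\hL(\one_\Omega)/\nu(\Omega)$ clipped to $[0,1]$, and put
\[
G_\Omega=\sup_\Omega|g|+\tfrac1j,\quad
M_\Omega=\ell_\Omega^\gamma\sup_\Omega m+\tfrac1j,\quad
v_\Omega=v(\ell_\Omega)+\tfrac1j,\quad
a_\Omega=G_\Omega M_\Omega^{1-2r}v_\Omega^r .
\]
\item For Theorem~\ref{t:main}, put $q_\Omega=a_\Omega/\sum_{\Omega'}\nu(\Omega')a_{\Omega'}$. For Theorem~\ref{t:design}, put $q_\Omega=\nu(\Omega)^{-1}\int_\Omega q\dd\pi$. Then put
\[
\hat A=\Big(\sum_\Omega\nu(\Omega)\,a_\Omega^{\frac1{1-r}}q_\Omega^{-\frac r{1-r}}\Big)^{1-r},\quad
I_\Omega=\Big(\frac{a_\Omega}{\hat Aq_\Omega}\Big)^{\frac1{1-r}},\quad
\epsilon_\Omega=\Big(\frac{I_\Omega v_\Omega}{N'M_\Omega^2}\Big)^{\frac1{2\beta+d}},\quad
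s=\frac{\hat A}{(N')^{r}}.
\]
\item Draw the remaining $N'$ parameters independently from the distribution whose density with respect to $\nu$ equals $q_\Omega$ on $\Omega$, and simulate. With $\Omega_i$ the stratum containing $\theta_i$, compute for each kernel used by $T_j$
\[
\hat Y(K)=\frac1{sN'}\sum_{i>n}\frac{g(\theta_i)}{q_{\Omega_i}}\Big\{\epsilon_{\Omega_i}^{-d}K(x_i/\epsilon_{\Omega_i})-\ell_{\Omega_i}{\textstyle\int}K\Big\}
+\frac{\int K}{s}\sum_\Omega\ell_\Omega\int_\Omega g\dd\nu .
\]
\item If $d=0$, put $\tilde Y=\hat Y$. Otherwise put $\tilde Y=\hat Y+\sqrt{1-\hat\sigma^2}\,W'$, where $W'$ is independent white noise and $\hat\sigma^2$ is $\sum_\Omega q_\Omega I_\Omega\,\hL(g^2\one_\Omega)/(v_\Omega G_\Omega^2)$ clipped to $[0,1]$.
\item Return $\hat f_N=\tilde f+s\,T_j(\tilde Y)/\tilde Z$.
\end{enumerate}
\end{algorithm}

With the allocation for Theorem~\ref{t:main}, every $I_\Omega$ equals one, and $\epsilon_\Omega$ is a regularized estimate of Eq.~\ref{e:tolerance}.
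The terms in $\ell_\Omega$ in step~4 form a standard control variate.
For exact matching they reduce the variance factor from $L$ to $L(1-L)$, which is the role played by stratification in~\cite{FB}.
Step~5 raises the noise to the level for which $T_j$ was designed.
The algorithms in the theorems run Algorithm~\ref{alg} at a level $j(N)$ that grows slowly with $N$ and does not depend on the simulator.

One can also set $\varphi=0$ in Eq.~\ref{e:simple}, which gives weighted kernel ABC with a parameter-dependent tolerance.
For $\beta\le1$, we give an explicit kernel for which this version is within a factor $5/4$ of the optimum (Supplement Section~\ref{app:examples}).

\section{Discussion}

The optimal error $\kappa A^2N^{-2r}$ separates into a factor that depends only on the smoothness and dimension of the data, and one integral that contains everything specific to the model and the target.
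The integrand also tells us where to simulate.
This supports the recommendation of Forrow and Baker to let the target guide the simulations, since the factor $|f-\bar f|$ appears in every case.
The square root of the likelihood is less robust, because for continuous data the correct exponent depends on what is assumed about smoothness.

Our results have several limitations.
They are asymptotic, and only simulations are counted as a cost.
We have no closed form for $\kappa$ when $d\ge1$, and the estimators $T_j$ and the schedule $j(N)$ come from existence arguments.
The smoothness bound is taken as known.
The lower bound treats the simulator as a black box within $\cP$, so it does not rule out gains from a correct parametric model or from reusing random numbers across simulations.

Finally, we have considered one real-valued target.
With several targets and continuous data, the worst-case biases of different coordinates interact, and our reduction to one white noise problem does not directly apply.
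We leave the optimal allocation in that setting open.

\begin{thebibliography}{99}
\bibitem{AWF} J. Alsing, B. D. Wandelt and S. M. Feeney. Optimal proposals for approximate Bayesian computation. arXiv:1808.06040, 2018.
\bibitem{Armstrong} T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022, revised 2026.
\bibitem{BVW} S. Barber, J. Voss and M. Webster. The rate of convergence for approximate Bayesian computation. \textit{Electron. J. Stat.}, 9:80--105, 2015.
\bibitem{BCG} G. Biau, F. C\'erou and A. Guyader. New insights into approximate Bayesian computation. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 51:376--403, 2015.
\bibitem{Blum} M. G. B. Blum. Approximate Bayesian computation: a nonparametric perspective. \textit{J. Amer. Statist. Assoc.}, 105:1178--1187, 2010.
\bibitem{Breunig} R. Breunig. Nonparametric density estimation for stratified samples. \textit{Statist. Probab. Lett.}, 78:2194--2200, 2008.
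\bibitem{CM} A. Carpentier and R. Munos. Toward optimal stratification for stratified Monte-Carlo integration. arXiv:1303.2892, 2013.
\bibitem{DLiu} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. \textit{Ann. Statist.}, 19:668--701, 1991.
\bibitem{DLM} D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \textit{Ann. Statist.}, 18:1416--1437, 1990.
\bibitem{DLow} D. L. Donoho and M. G. Low. Renormalization exponents and optimal pointwise rates of convergence. \textit{Ann. Statist.}, 20:944--970, 1992.
\bibitem{EJ} P. \'Etor\'e and B. Jourdain. Adaptive optimal allocation in stratified sampling methods. \textit{Methodol. Comput. Appl. Probab.}, 12:335--360, 2010.
\bibitem{FP} P. Fearnhead and D. Prangle. Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. \textit{J. R. Stat. Soc. B}, 74:419--474, 2012.
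\bibitem{FB} A. Forrow and R. E. Baker. Measuring the accuracy of likelihood-free inference. arXiv:2112.08096, 2021.
\bibitem{HHK} J. Hahn, K. Hirano and D. Karlan. Adaptive experimental design using the propensity score. \textit{J. Bus. Econom. Statist.}, 29:96--108, 2011.
\bibitem{HH} P. Hall and C. C. Heyde. \textit{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{LS} J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190, 2026.
\bibitem{LF} W. Li and P. Fearnhead. On the asymptotic efficiency of approximate Bayesian computation estimators. \textit{Biometrika}, 105:285--299, 2018.
\bibitem{Low} M. G. Low. Renormalization and white noise approximation for nonparametric functional estimation problems. \textit{Ann. Statist.}, 20:545--554, 1992.
\bibitem{Neyman} J. Neyman. On the two different aspects of the representative method. \textit{J. R. Stat. Soc.}, 97:558--625, 1934.
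\bibitem{Nguyen} H. D. Nguyen. On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648, 2026.
\end{thebibliography}

\clearpage
\begin{center}{\Large Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Smoothness estimates}
\label{app:smooth}

In this section $d\ge1$, and $U$ is either $\R^d$ or a ball centered at the origin.
Write $h^\circ$ for $h$ minus its Taylor polynomial of degree $k$ at $0$.
Then $[h^\circ]_U=[h]_U$, and integration along rays gives
\begin{equation}
\|\nabla^ih^\circ(z)\|\le[h]_U\,|z|^{\beta-i},\qquad 0\le i\le k.
\label{e:taylor}
\end{equation}
In particular $p(\cdot|\theta)^\circ$ is bounded on $B$, uniformly over $\theta$ and $P\in\cP$.
Since $\int_Bp(x|\theta)\dd x\le1$, the Taylor polynomial is bounded in $L^1(B)$, and so its coefficients are bounded.
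Hence all derivatives of $p(\cdot|\theta)$ of order at most $k$ are uniformly bounded, and
\begin{equation}
|p(x|\theta)-L(\theta)|\le C|x|^{\min(\beta,1)}\qquad(x\in B)
\label{e:continuity}
\end{equation}
with one constant $C$ for all $\theta$ and $P$.

The next lemma says that a function can be cut off at almost no cost in smoothness, provided this is done slowly on a logarithmic scale.

\begin{lemma}
\label{l:cutoff}
Let $\chi_0:\R\to[0,1]$ be smooth, and constant on each of $(-\infty,0]$ and $[1,\infty)$.
For $\rho>0$ and $0<\eta\le1$, put $\chi(z)=\chi_0(\eta\log(|z|/\rho))$.
If $h\in C^k(U)$ and $\|\nabla^ih(z)\|\le C_0\max(|z|,\rho)^{\beta-i}$ for $0\le i\le k$, then
\[
[\chi h]_U\le[h]_U+CC_0\eta,
\]
where $C$ depends only on $d$, $\beta$ and $\chi_0$.
\end{lemma}

\begin{proof}
For $1\le i\le k+1$, the derivative $\nabla^i\chi$ vanishes on $\{|z|\le\rho\}$ and has norm at most $C\eta|z|^{-i}$.
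By the product rule, $F=\nabla^k(\chi h)-\chi\nabla^kh$ is continuously differentiable, with
\[
\|F(z)\|\le CC_0\eta|z|^\alpha,\qquad\|\nabla F(z)\|\le CC_0\eta|z|^{\alpha-1}.
\]
Let $|x|\le|y|$. Use the first bound if $|x-y|\ge|y|/2$, and otherwise integrate the second along the segment from $x$ to $y$.
In both cases $\|F(x)-F(y)\|\le CC_0\eta|x-y|^\alpha$.

The remaining part of the increment of $\nabla^k(\chi h)$ is
\[
\chi(y)\{\nabla^kh(y)-\nabla^kh(x)\}+\{\chi(y)-\chi(x)\}\nabla^kh(x).
\]
The first term has norm at most $[h]_U|x-y|^\alpha$.
With $\rho_x=\max(|x|,\rho)$ and $\rho_y=\max(|y|,\rho)$, the second has norm at most $CC_0\eta\,\rho_x^\alpha\log(\rho_y/\rho_x)$.
This is at most $CC_0\eta|x-y|^\alpha$, because $\log t\le(t-1)^\alpha/\alpha$ for $t\ge1$.
\end{proof}

\section{The white noise problem}
\label{app:gauss}

We need nearly optimal estimators and nearly least favorable priors that can both be transferred to simulators.
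The proof combines the classical minimax argument with a Hunt--Stein argument for translation by polynomials.

\begin{lemma}
\label{l:gauss}
We have $0<\kappa<\infty$. Moreover, $\kappa$ equals each of the following:
\begin{enumerate}
\item[\textup{(a)}] the infimum of $\sup_{h\in\cH}\cR(T,h)$ over simple estimators $T$;
\item[\textup{(b)}] the supremum of the Bayes risk over priors supported on finitely many compactly supported functions with $[h]<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the two quantities $\kappa_a$ and $\kappa_b$. Clearly $\kappa_b\le\kappa\le\kappa_a$.
Adding a polynomial of degree at most $k$ to $h$ shifts a simple estimator and $h(0)$ by the same amount, so $\cR(T,h)=\cR(T,h^\circ)$ for simple $T$.
Taking $T=Y(K_0)$ and using Eq.~\ref{e:taylor} shows that $\kappa_a<\infty$.
A prior on zero and one small smooth bump with $h(0)\neq0$ shows that $\kappa_b>0$, because the two laws are equivalent.
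It remains to prove $\kappa_b\ge\kappa_a$.

\textit{Step 1: a least favorable prior for simple estimators.}
The set $\cH^\circ=\{h^\circ:h\in\cH\}$ is compact and metrizable under locally uniform convergence, by Eq.~\ref{e:taylor} and the Arzel\`a--Ascoli theorem.
For simple $T$, the risk $\cR(T,\cdot)$ is continuous on $\cH^\circ$.
Simple estimators form a convex set and the risk is convex in $T$.
Therefore the continuous functions on $\cH^\circ$ that dominate the risk of some simple estimator form a convex set.
It is disjoint from the open convex set of continuous functions with maximum less than $\kappa_a$.

Separate these two sets by the Hahn--Banach theorem.
The separating functional is positive, since the second set is closed under subtracting nonnegative functions.
After normalization it is a probability measure $\mu$ on $\cH^\circ$ with $\int\cR(T,h)\,\mu(\mathrm dh)\ge\kappa_a$ for every simple $T$.

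Let $H\sim\mu$ be independent of $W$. Put $Y^\circ(K)=\langle K,H\rangle+W(K)$ and $\xi_i=Y^\circ(K^{(i)})$.
Let $\cF$ be generated by the variables $Y^\circ(K)$ with $K$ orthogonal to every $e_i$.
Bounded continuous functions of finitely many of these variables are dense in $L^2(\cF)$.
Since $H(0)=0$, it follows that
\begin{equation}
\E[\var(\xi_1|\cF)]\ge\kappa_a .
\label{e:condvar}
\end{equation}

\textit{Step 2: passing to all estimators.}
Take the drift $h=H+\sum_ic_ie_i$, with $c$ independent and uniform on $[-\tau,\tau]^b$.
Every kernel is a combination of the $K^{(i)}$ and a kernel orthogonal to all the $e_i$.
The data are thus generated by $\cF$ and the vector $S=c+\xi$.
Also $h(0)=c_1=S_1-\xi_1$.
The error of any estimator can therefore be written as $\xi_1-\psi(S)$, where $\psi(y)$ is $\cF$-measurable for each $y$.

Given $(H,W)$, the vector $S$ is uniform on $\xi+[-\tau,\tau]^b$.
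On the event $\Gamma=\{\max_i|\xi_i|\le R\}$, this cube contains $[R-\tau,\tau-R]^b$.
Integrating over the smaller cube and minimizing over $\psi(y)$ for each $y$, we find for $\tau>R$ that the Bayes risk is at least
\[
\Big(1-\frac R\tau\Big)^b\,\E\left[\E(\xi_1^2\one_\Gamma|\cF)-\frac{\E(\xi_1\one_\Gamma|\cF)^2}{\Pr(\Gamma|\cF)}\right],
\]
with $0/0=0$.
The expression in square brackets is nonnegative and converges almost surely to $\var(\xi_1|\cF)$ as $R\to\infty$ through the integers.
By Fatou's lemma and Eq.~\ref{e:condvar}, taking first $R$ and then $\tau$ large gives a Bayes risk above any prescribed number less than $\kappa_a$.

\textit{Step 3: compact support.}
This step is not needed when $d=0$.
All drifts in Step~2 satisfy the hypothesis of Lemma~\ref{l:cutoff} with $\rho=1$ and a common $C_0$.
Fix $\varsigma\in(0,1)$, and take $\chi$ equal to one near the origin and zero far from it.
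If $\eta$ is small, then $[\varsigma\chi h]<1$ for all these drifts.
Data with drift $\varsigma\chi h$ can be generated from data with drift $h$ and independent white noise $W'$, by
\[
K\longmapsto Y(\varsigma\chi K)+W'\big(\sqrt{1-\varsigma^2\chi^2}\,K\big).
\]
The new target is $\varsigma h(0)$, so the new Bayes risk is at least $\varsigma^2$ times the old one. We may take $\varsigma$ as close to one as we wish.

\textit{Step 4: finite support.}
The drifts now have a common compact support and form a compact set in the uniform norm.
Replace each by the nearest member of a finite $\delta'$-net of that set.
This changes $h(0)$ by at most $\delta'$ and the law of the data by $O(\delta')$ in total variation.
Estimators can be clipped to the bounded range of $h(0)$, so the Bayes risk changes by $O(\delta')$.
Hence $\kappa_b\ge\kappa_a$.
\end{proof}

\section{Deriving the lower bounds}
\label{app:lower}

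Fix $P_0\in\cP$ and $\delta>0$.
For $0<t<1/2$, let $\Theta_t=\{\theta:t\le L(\theta)\le1-t,\ m(\theta)\ge t\}$.
On $\Theta_t$ we have $M\ge t^2$.
As $t\downarrow0$, these sets increase to a set containing $\{a>0\}$.
In the following lemma, $I(\theta)/N$ will be the information supplied by one simulation at $\theta$.

\begin{lemma}
\label{l:lower}
Let $I\ge0$ be bounded, measurable and zero outside some $\Theta_t$, and put $\bar I_N=N^{-1}\sum_iI(\theta_i)$.
Suppose that $(\bar I_N-1)_+\to0$ in probability under each fixed simulator in $\cP$ with likelihood $L$. Then
\[
\liminf_{N\to\infty}\ \sup_{P\in\mathcal U_\delta}N^{2r}\cS_N(P)\ge\kappa\Big(\int aI^r\dd\pi\Big)^2 .
\]
\end{lemma}

\begin{proof}
We modify the simulator only for $\theta\in\Theta_t$.
Whenever we change its density on $B$, we restore total mass one by rescaling its part outside $B$.

\textit{Step 1: making room for perturbations.}
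Let $d\ge1$ and $0<\varsigma<1$.
Mix $P_0$, with weight $\varsigma$, with the simulator that has constant density $L(\theta)$ on $B$ and its remaining mass at a fixed point outside $B$.
The resulting density $p_1$ has $p_1(0|\theta)=L(\theta)$ and $[p_1]_B\le\varsigma M$.
The mass outside $B$ is at least $(1-\varsigma)t$.

Take $\chi$ as in Lemma~\ref{l:cutoff}, equal to zero for $|x|\le\rho$ and one for $|x|\ge\rho e^{1/\eta}$, and put
\[
p_2=(p_1-p_1^\circ)+\chi p_1^\circ .
\]
By Eq.~\ref{e:taylor} and Lemma~\ref{l:cutoff}, $[p_2]_B\le\varsigma(1+C\eta)M$ for every $\rho$.
Choose $\eta$ so that $\varsigma'=\varsigma(1+C\eta)<1$.
The difference $p_2-p_1$ is supported in the ball of radius $\rho e^{1/\eta}$ and is bounded by $M(\rho e^{1/\eta})^\beta$.
For small $\rho$, Eq.~\ref{e:continuity} therefore gives $p_2\ge t/2$ on that ball, and the mass $w(\theta)$ left outside $B$ is at least $(1-\varsigma)t/2$.

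Taking $\varsigma$ close to one, then $\eta$ small and then $\rho$ small, we obtain a simulator $P_2\in\mathcal U_{\delta/2}$.
It does not depend on $N$ and has likelihood $L$.
For $\theta\in\Theta_t$, its density is a polynomial of degree at most $k$ on $\{|x|\le\rho\}$.
When $d=0$ we simply take $P_2=P_0$, for which $p_2=L$ and $w=1-L$.

\textit{Step 2: the alternatives.}
Take a prior as in Lemma~\ref{l:gauss}(b), with weights $\mu_h$.
For each $h$ in its support and each $\theta$ with $I(\theta)>0$, put
\[
\epsilon(\theta)=\Big(\frac{I\,v(L)}{NM^2}\Big)^{1/(2\beta+d)},\qquad
\Delta_h(x|\theta)=\sgn(f-\bar f)\,M\epsilon^\beta\,h(x/\epsilon),
\]
where $\sgn0=1$. Put $\Delta_h=0$ where $I=0$.
Let $P_h$ have density $p_2+\Delta_h$ on $B$.
Uniformly in $\theta$, we have $\epsilon\to0$ and $M\epsilon^\beta=N^{-r}M^{1-2r}v(L)^rI^r=O(N^{-r})$.
For large $N$, then, $P_h$ is a simulator, and its likelihood $L_h$ lies in $(0,1)$ on $\Theta_t$.

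For $d\ge1$ we must check Eq.~\ref{e:smooth}.
For large $N$, $\Delta_h$ is supported in $\{|x|\le\rho/2\}$.
Consider the H\"older quotient of $\nabla^k(p_2+\Delta_h)$ at two points of $B$.
If both lie in $\{|x|\le\rho\}$, then $\nabla^kp_2$ takes the same value at both, and the quotient is at most $M[h]$.
If neither lies in the support of $\Delta_h$, the quotient is at most $\varsigma'M$.
In the remaining case the points are at least $\rho/2$ apart.
The quotient is then at most $\varsigma'M+o(1)$, because $\|\nabla^k\Delta_h\|=O(\epsilon^\alpha)$.
Now $\max(\varsigma',[h])<1$, while on $\Theta_t$ we have $M\ge t^2$ and $L_h/L\to1$ uniformly.
Thus $[p_2+\Delta_h]_B\le mL_h^\gamma$ for large $N$.

It follows, for all $d$, that $P_h\in\mathcal U_\delta$ for large $N$.
Since $\int(f-\bar f)L\dd\pi=0$,
\begin{equation}
y_{N,h}:=N^r(\bar f_{P_h}-\bar f)=\frac{N^r}{Z_{P_h}}\int(f-\bar f)(L_h-L)\dd\pi\ \longrightarrow\ h(0)\int aI^r\dd\pi .
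\label{e:shift}
\end{equation}

\textit{Step 3: likelihood ratios.}
Write the density of $P_h(\cdot|\theta)$ relative to $P_2(\cdot|\theta)$ as $1+\zeta_h(\theta,x)$.
On $B$, $\zeta_h=\Delta_h/p_2$, read as zero where $\Delta_h=0$. Outside $B$, $\zeta_h=-w^{-1}\int_B\Delta_h$.
Under $P_2$, the variable $\zeta_h$ has mean zero given $\theta$, and $\sup|\zeta_h|=O(N^{-r})$.
It vanishes where $I=0$. Elsewhere, uniformly in $\theta$,
\begin{equation}
\E[\zeta_h\zeta_{h'}|\theta]
=M^2\epsilon^{2\beta+d}\left\{\int\frac{h(z)h'(z)}{p_2(\epsilon z|\theta)}\dd z+\frac{\epsilon^d\int h\int h'}{w}\right\}
=\frac{I(\theta)}N\big\{\langle h,h'\rangle+o(1)\big\}.
\label{e:info}
\end{equation}
For $d\ge1$ this follows from Eq.~\ref{e:continuity} and $\epsilon^d\to0$.
For $d=0$ it follows from $1/L+1/(1-L)=1/v(L)$.

The algorithm's rules for choosing parameters cancel from the likelihood ratio of its whole record.
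With $\zeta_{h,i}=\zeta_h(\theta_i,x_i)$, the logarithm of that ratio is, under $P_2$,
\[
\sum_{i=1}^N\log(1+\zeta_{h,i})=\sum_{i=1}^N\zeta_{h,i}-\tfrac12\bar I_N\langle h,h\rangle+o_p(1).
\]
Indeed, Eq.~\ref{e:info} shows that $\sum_i\{\zeta_{h,i}^2-\E[\zeta_{h,i}^2|\theta_i]\}$ is a martingale with variance $O(N^{-2r})$, and that the cubic remainder has mean absolute value $O(N^{-r})$.

Following the augmentation idea in~\cite{Armstrong}, append $N$ conditionally independent white noise observations.
Give them drift $\{(1-\bar I_N)_+/N\}^{1/2}h$ under $P_h$ and drift zero under $P_2$.
The algorithm ignores them, so its score is unchanged.
Under $P_2$, the likelihood ratio $\Lambda_{N,h}$ of the extended record satisfies
\[
\log\Lambda_{N,h}=\sum_{i=1}^N\zeta_{h,i}+\sum_{i=1}^N\Big(\frac{(1-\bar I_N)_+}N\Big)^{1/2}W_i(h)-\tfrac12\max(1,\bar I_N)\langle h,h\rangle+o_p(1).
\]
The two sums form a martingale with $2N$ increments.
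Their conditional covariances add up to $\max(1,\bar I_N)\langle h,h'\rangle+o(1)$, which tends to $\langle h,h'\rangle$ in probability.
Their conditional fourth moments add up to $O(N^{-2r})$, so the conditional Lindeberg condition holds.
These are the two hypotheses of the martingale central limit theorem with a constant limiting variance~\cite[Corollary~3.1 and the remarks following it]{HH}.
Applying it to linear combinations, we obtain the joint convergence in distribution
\[
(\Lambda_{N,h})_h\ \Longrightarrow\ (\Lambda_h)_h,\qquad \Lambda_h=\exp\{W(h)-\tfrac12\langle h,h\rangle\}.
\]
The limits are the likelihood ratios of the white noise problem relative to zero drift.

\textit{Step 4: the Bayes risk.}
Bounding a maximum below by an average and changing measure,
\[
\max_hN^{2r}\cS_N(P_h)\ \ge\ \E_{P_2}\Big[\min_{y\in\R}\sum_h\mu_h\Lambda_{N,h}(y-y_{N,h})^2\Big].
\]
The minimum is a nonnegative continuous function of the $\Lambda_{N,h}$ and $y_{N,h}$.
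By Eq.~\ref{e:shift} and Fatou's lemma for convergence in distribution, the lower limit of the right side is at least
\[
\Big(\int aI^r\dd\pi\Big)^2\,\E\Big[\min_{y\in\R}\sum_h\mu_h\Lambda_h(y-h(0))^2\Big].
\]
The last expectation is the Bayes risk of the chosen prior.
Taking the supremum over priors and using Lemma~\ref{l:gauss}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Take $I=\one_{\Theta_t}$, so that $\bar I_N\le1$ for every algorithm. Apply Lemma~\ref{l:lower} and let $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:design}(a)]
Now $\bar I_N\to\int Iq\dd\pi$, so Lemma~\ref{l:lower} applies whenever this integral is at most one.
We may assume $A>0$.
If $\pi(a>0,\,q=0)>0$, take $I=t^{-1}\one_{\Theta_t\cap\{q=0\}}$. Then $\int aI^r\dd\pi\to\infty$ as $t\downarrow0$, as required.

Otherwise put $J_t=\min\{(a/q)^{1/(1-r)},1/t\}$ on $\Theta_t\cap\{q>0\}$ and $J_t=0$ elsewhere.
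Let $c_t=\int J_tq\dd\pi$, which is positive for small $t$, and take $I=J_t/c_t$.
Since $a\ge qJ_t^{1-r}$, we have $\int aI^r\dd\pi\ge c_t^{1-r}$.
By monotone convergence, $c_t^{2(1-r)}\to V(q)$ as $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:design}(c)]
Suppose $V(q)<\infty$, so that $q>0$ almost everywhere on $\{a>0\}$.
H\"older's inequality gives $A=\int_{\{q>0\}}(aq^{-r})q^r\dd\pi\le V(q)^{1/2}$.
Equality holds exactly when $(aq^{-r})^{1/(1-r)}$ is proportional to $q$ on $\{q>0\}$, that is, when $q=a/A$ almost everywhere.
\end{proof}

\section{The error of the two-round algorithm}
\label{app:upper}

Here we prove Theorems~\ref{t:main}(b) and~\ref{t:design}(b) together.
Until Section~\ref{app:diagonal} the level $j$ is fixed, and constants may depend on it.
All estimates are uniform over
\[
\cP_j=\{P\in\cP:\ Z_P\ge1/j,\ |\bar f_P|\le j\},
\]
and $L$, $Z$ and $\bar f$ refer to the simulator being run.
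We write $L_\Omega=\nu(\Omega)^{-1}\int_\Omega L\dd\nu$.

Whatever the outcome of the first round, each of $G_\Omega$, $M_\Omega$, $v_\Omega$, $q_\Omega$, $I_\Omega$ and $\hat A$ lies between two positive constants.
Hence $s$ has exact order $N^{-r}$ and $N'\epsilon_\Omega^d$ has exact order $N^{2r}$.
For large $N$ all rescaled kernels are supported in $B$.
The definitions in step~3 give $a_\Omega I_\Omega^r=\hat Aq_\Omega I_\Omega$, and therefore
\begin{equation}
\sum_\Omega\nu(\Omega)q_\Omega I_\Omega=1,\qquad
\frac{\epsilon_\Omega^\beta}s=\frac{q_\Omega I_\Omega}{G_\Omega M_\Omega},\qquad
\frac1{s^2N'q_\Omega\epsilon_\Omega^d}=\frac{q_\Omega I_\Omega}{v_\Omega G_\Omega^2}.
\label{e:identities}
\end{equation}

\subsection{The first round}

Let $\phi$ be a fixed bounded function.
The kernel $K_0$ returns the value at zero of any polynomial of degree at most $k$.
By Eq.~\ref{e:taylor}, the bias of $\hL(\phi)$ is thus $O(\epsilon_0^\beta)=O(n^{-r})$, and it is zero if $d=0$.
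The densities are uniformly bounded on $B$, so the fourth central moment is $O\big((n\epsilon_0^d)^{-2}+(n\epsilon_0^d)^{-3}\big)=O(n^{-4r})$.
Hence $\E|\hL(\phi)-\int\phi L\dd\nu|^4=O(n^{-4r})$.

Clipping to an interval that contains the true value cannot increase an error. In particular
\[
|\tilde f-\bar f|\le j\,|\hL(uf)-Z\bar f|+j^2|\tilde Z-Z|.
\]
Moreover $g^2=(uf)^2-2\tilde fu^2f+\tilde f^2u^2$ is a combination of three fixed bounded functions with bounded coefficients.
The total first-round error
\[
e=|\tilde f-\bar f|+|\tilde Z-Z|+\max_\Omega|\ell_\Omega-L_\Omega|+\max_\Omega\Big|\hL(g^2\one_\Omega)-\int_\Omega g^2L\dd\nu\Big|
\]
therefore satisfies
\begin{equation}
\E[e^4]=O(n^{-4r})=o(N^{-2r}).
\label{e:pilot}
\end{equation}
Call the first round \textit{good} if $e\le n^{-r/2}$. By Markov's inequality, this has probability tending to one.

\subsection{The second round}

Condition on the first round, and define the pooled function
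\[
h(z)=\frac1s\sum_\Omega\int_\Omega g(\theta)\,p(\epsilon_\Omega z|\theta)\,\nu(\mathrm d\theta)
\]
on $U_N=B/\max_\Omega\epsilon_\Omega$.
The control variate cancels in expectation, so
\begin{equation}
\E[\hat Y(K)]=\langle K,h\rangle,\qquad s\,h(0)=Z(\bar f-\tilde f).
\label{e:mean}
\end{equation}
Let $Q_N$ be the conditional expectation of $(T_j(\tilde Y)-h(0))^2$.

\begin{lemma}
\label{l:second}
For large $N$, $Q_N$ is bounded uniformly over $\cP_j$ and all first rounds.
Uniformly over $\cP_j$ and good first rounds, $Q_N\le\kappa+1/j+o(1)$.
\end{lemma}

\begin{proof}
First let $d=0$. Then $T_j(\tilde Y)=\hat Y(K_0)$ is unbiased for $h(0)$.
The $\nu$-average over $\Omega$ of $\E[(\one(x=x^*)-\ell_\Omega)^2|\theta]$ is $v(L_\Omega)+(L_\Omega-\ell_\Omega)^2$.
Bounding the variance of each summand by its second moment and using Eq.~\ref{e:identities},
\[
Q_N\le\sum_\Omega\nu(\Omega)q_\Omega I_\Omega\,\frac{v(L_\Omega)+(L_\Omega-\ell_\Omega)^2}{v_\Omega}.
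\]
This is always bounded. After a good first round it is at most $1=\kappa$ for large $N$, because of the term $1/j$ in $v_\Omega$.

Now let $d\ge1$.
The uniform bounds of Section~\ref{app:smooth} allow differentiation under the integral defining $h$.
By Eq.~\ref{e:smooth}, Jensen's inequality for $\ell\mapsto\ell^\gamma$, and Eq.~\ref{e:identities},
\begin{equation}
[h]_{U_N}\le\sum_\Omega\frac{\epsilon_\Omega^\beta}s\int_\Omega|g|\,mL^\gamma\dd\nu
\le\sum_\Omega\nu(\Omega)q_\Omega I_\Omega\,\frac{L_\Omega^\gamma\sup_\Omega m}{M_\Omega}.
\label{e:pooled}
\end{equation}
In the covariance of $\hat Y$, the control variate and the product of the means contribute $O(1/(s^2N'))=O(N^{2r-1})$, which tends to zero because $r<1/2$.
Equations~\ref{e:continuity} and~\ref{e:identities} then give
\begin{align*}
\cov\big(\hat Y(K),\hat Y(K')\big)
&=\sum_\Omega\frac1{s^2N'q_\Omega\epsilon_\Omega^d}\int_\Omega g^2\int K(z)K'(z)\,p(\epsilon_\Omega z|\theta)\dd z\dd\nu+o(1)\\
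&=\sigma^2\langle K,K'\rangle+o(1),
\end{align*}
where
\begin{equation}
\sigma^2=\sum_\Omega\frac{q_\Omega I_\Omega}{v_\Omega G_\Omega^2}\int_\Omega g^2L\dd\nu
\le\sum_\Omega\nu(\Omega)q_\Omega I_\Omega\,\frac{L_\Omega}{v_\Omega}.
\label{e:sigma}
\end{equation}

Consider the vector
\[
X_N=\big(\tilde Y(K_0)-h(0),\ \tilde Y(K_1),\dots,\tilde Y(K_l)\big).
\]
Its mean is $(\langle K_i,h^\circ\rangle)_{i=0}^l$, and $T_j(\tilde Y)-h(0)$ equals its first coordinate plus $\varphi$ of the others.
The right sides of Eqs.~\ref{e:pooled} and~\ref{e:sigma} are always bounded.
Together with Eq.~\ref{e:taylor}, this bounds the mean and covariance of $X_N$, and the first claim follows.

After a good first round and for large $N$, both right sides are at most one, because of the terms $1/j$ in $M_\Omega$ and $v_\Omega$.
Also $\hat\sigma^2-\sigma^2\to0$.
Thus the covariance matrix of $X_N$ tends to $(\langle K_i,K_{i'}\rangle)$.

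Take any sequence of budgets tending to infinity, with any simulators in $\cP_j$ and any good first rounds.
The balls $U_N$ exhaust $\R^d$ and $[h]_{U_N}\le1$ eventually.
By Arzel\`a--Ascoli, along a subsequence $h^\circ$ converges locally uniformly to some $h_\infty\in\cH^\circ$.
After centering, $X_N$ is a Gaussian vector plus a sum of independent vectors, each bounded by $O(1/(sN'\min_\Omega\epsilon_\Omega^d))=O(N^{-r})$.
By Lindeberg's theorem, $X_N$ converges in distribution along the subsequence to $(Y(K_i))_{i=0}^l$ under drift $h_\infty$.
The bounds on the summands and the covariance also bound the fourth moments of $X_N$.
Since $\varphi$ is bounded and continuous, $Q_N\to\cR(T_j,h_\infty)\le\kappa+1/j$ along the subsequence.
As the original sequence was arbitrary, the second claim follows.
\end{proof}

By Eq.~\ref{e:mean}, the error of the final estimate is
\[
\hat f_N-\bar f=\frac s{\tilde Z}\big(T_j(\tilde Y)-h(0)\big)+(\bar f-\tilde f)\Big(\frac Z{\tilde Z}-1\Big).
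\]
The second term is at most $je^2$ in absolute value, so by Eq.~\ref{e:pilot} its mean square is $o(N^{-2r})$.
The first has mean square $(N')^{-2r}\,\E[(\hat A/\tilde Z)^2Q_N]$.

Let $A_j(P)$ be the value that $\hat A/\tilde Z$ would take if $(\tilde f,\tilde Z,\ell_\Omega)$ were equal to $(\bar f,Z,L_\Omega)$.
On the clipped ranges, $\hat A/\tilde Z$ is a bounded, uniformly continuous function of these estimates.
Lemma~\ref{l:second} therefore gives
\begin{equation}
\limsup_{N\to\infty}\ \sup_{P\in\cP_j}\Big\{N^{2r}\cS_N(P)-(\kappa+1/j)A_j(P)^2\Big\}\le0 .
\label{e:fixedlevel}
\end{equation}

\subsection{Letting the level grow}
\label{app:diagonal}

Choose $N_1<N_2<\cdots$ so that the following two statements hold at level $j$ for all $N\ge N_j$ and all $P\in\cP_j$.
First, the expression in braces in Eq.~\ref{e:fixedlevel} is at most $1/j$.
Second, with probability at least $1-1/j$, every $q_\Omega$ is within $1/j$ of the value it would take with the exact inputs $(\bar f,L_\Omega)$.
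The second is possible by Eq.~\ref{e:pilot} and uniform continuity.
The final algorithm uses the level $j(N)=\max\{j:N_j\le N\}$, and is arbitrary for $N<N_1$.
It does not depend on the simulator.

Now let $L$, $Z$, $\bar f$ and $a$ refer to a fixed $P_0\in\cP$.
To prove Eq.~\ref{e:upper} and its version with $V(q)$, it suffices to bound $\limsup_NN^{2r}\cS_N(P_N)$ for every sequence $P_N\in\cP$ with $\int|L_{P_N}-L|\dd\pi\to0$.

The likelihoods are bounded and $\nu$ is absolutely continuous with respect to $\pi$, so also $L_{P_N}\to L$ in $L^1(\nu)$.
Hence $Z_{P_N}\to Z$ and $\bar f_{P_N}\to\bar f$, and $P_N\in\cP_{j(N)}$ for large $N$.
Conditional expectation is a contraction in $L^1(\nu)$, so
\[
\big\|\E_\nu[L_{P_N}|\Pi_{j(N)}]-L\big\|_{L^1(\nu)}\le\|L_{P_N}-L\|_{L^1(\nu)}+\big\|\E_\nu[L|\Pi_{j(N)}]-L\big\|_{L^1(\nu)}\longrightarrow0,
\]
where the last term vanishes by martingale convergence.

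Regard the quantities that define $A_{j(N)}(P_N)$ as step functions on $\Theta$.
By the choice of partitions, $G_\Omega\to|f-\bar f|u$ and $\sup_\Omega m\to m$ uniformly.
The step functions $a_\Omega$ are therefore uniformly bounded and converge in $\nu$-measure to $Zua$.

With the allocation for Theorem~\ref{t:main}, $\hat A=\sum_\Omega\nu(\Omega)a_\Omega$. Bounded convergence gives
\[
A_{j(N)}(P_N)\longrightarrow\int ua\dd\nu=A .
\]
With the allocation for Theorem~\ref{t:design}, the step functions $q_\Omega$ are conditional expectations of $uq$ under $\nu$.
They converge to $uq$ in $L^1(\nu)$, and by hypothesis they are bounded away from zero uniformly in $j$.
Bounded convergence now gives
\[
A_{j(N)}(P_N)\longrightarrow\Big(\int(ua)^{\frac1{1-r}}(uq)^{-\frac r{1-r}}\dd\nu\Big)^{1-r}=V(q)^{1/2}.
\]
With the first property of $N_j$, these limits prove both upper bounds.

Finally, run the algorithm on a fixed simulator with likelihood $L$.
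By the second property of $N_j$ and the limits above, the second-round density converges in $L^1(\nu)$, in probability.
The limit is $uq^*$ in the first case, provided $A>0$, and $uq$ in the second.
The second-round parameters are conditionally independent and $n/N\to0$.
Chebyshev's inequality then shows that the limiting density with respect to $\pi$ is $q^*$ or $q$ respectively.
This completes the proofs of Theorems~\ref{t:main} and~\ref{t:design}. \qed

\section{Explicit calculations}
\label{app:examples}

\subsection{A Gaussian likelihood}

In the example of Eq.~\ref{e:example}, $\bar f=0$ by symmetry.
Put $\Phi(\lambda)=\int_{[-R,R]^D}|f|L^\lambda\dd\theta$.
Substituting $a\propto|f|L^r$ and $q_{1/2}\propto|f|L^{1/2}$ into Eq.~\ref{e:V} gives
\[
\frac{V(q_{1/2})}{A^2}=\frac{\Phi(1/2)^{2r}\,\Phi\big(r/(2-2r)\big)^{2-2r}}{\Phi(r)^2}.
\]
As $R\to\infty$, $\Phi(\lambda)\to C_D\,2^{-\lambda}\lambda^{-(D+1)/2}$.
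The factors $C_D$ and $2^{-\lambda}$ cancel from the ratio, leaving
\[
\left(\frac{r}{(1/2)^r\,\{r/(2-2r)\}^{1-r}}\right)^{D+1}=\big(2r^r(1-r)^{1-r}\big)^{D+1}.
\]

\subsection{An explicit kernel for $\beta\le1$}

This calculation follows the method of hardest one-dimensional subproblems of Donoho and Liu~\cite{DLiu}.
Let $d\ge1$ and $\beta\le1$, let $\omega_d$ be the volume of the ball of radius one, and put
\[
c=\left(\frac{(\beta+d)(2\beta+d)}{\beta d\,\omega_d}\right)^{1/(2\beta+d)},\qquad \psi(z)=(c^\beta-|z|^\beta)_+,\qquad K_0=\frac{\psi}{\int\psi}.
\]
Integration in polar coordinates gives $\int\psi^2=2\beta/d$ and $\int\psi^2/\int\psi=2rc^\beta$.
Over $\cH$, the absolute bias of $Y(K_0)$ is at most $\int K_0(z)|z|^\beta\dd z=(1-2r)c^\beta$, and its variance is $2r(1-2r)c^{2\beta}$.
Its risk is thus at most $\kappa_{\rm lin}=(1-2r)c^{2\beta}$.
If $T_j=Y(K_0)$ is used at every level, Section~\ref{app:upper} gives the same upper bounds with $\kappa_{\rm lin}$ in place of $\kappa$.

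The functions $\tau\psi$ with $|\tau|\le1$ lie in $\cH$.
Estimating $h(0)$ on this segment is a bounded normal mean problem, with minimax linear risk $c^{2\beta}/(1+\int\psi^2)=\kappa_{\rm lin}$.
For a bounded normal mean under squared error, the minimax linear risk is at most $5/4$ times the minimax risk~\cite{DLM}.
Hence
\[
\tfrac45\,\kappa_{\rm lin}\le\kappa\le\kappa_{\rm lin}.
\]
For one-dimensional data with a Lipschitz density, $\kappa_{\rm lin}=3^{-1/3}$.

\end{document}
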